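# On the Most Favorable Covariate Shift for Ensembling: Sharp Bounds for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data fall into $K$ clusters that share a linear model, least squares on the merged data is at least as accurate as an inverse variance weighted ensemble of clusterwise fits. Existing comparisons fix the test point or draw it at random. We ask how large the advantage of merging can be at all test points simultaneously. For every design, the ensemble has relative efficiency at least $2/K$ at some test point, and this constant is sharp. If the ensemble's predictions are refitted by least squares on the test covariates, the sharp guarantee over test sets of rank at most $m$ tends to $4(K-1)/K^2$ as $m$ grows. This is the squared spectral radius of the random walk on the $K$-regular tree. For high dimensional Gaussian designs, we find the exact limiting efficiency at the best and worst test points, and show that no test set of rank $o(p)$ improves on the best single point. As the cluster sizes approach the dimension, these designs attain the tree constant.

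## 1 Introduction

Data collected from several studies or subpopulations can be used in two ways. One can merge them and train a single learner, or train one learner per cluster and combine the predictions [1, 2]. Ramchandran and Mukherjee [3] compared these strategies when the clusters differ only in their covariates. For least squares, they let the ensemble weights depend optimally on the test point. With two Gaussian clusters, $p/n\to\gamma$ and an independent isotropic test point, they found a relative efficiency of $(1-2\gamma)/(1-\gamma)$. The formula $(1-K\gamma)/(1-\gamma)$ for $K$ groups appears in the work of Dobriban and Sheng on distributed regression [4], and the comparison has since been extended to ridge regression [5].

Under covariate shift, however, the test points may lie anywhere. This suggests a question: *can merging beat ensembling everywhere at once, and by how much?* The limits in [3, 4, 5] concern targets chosen independently of the design. In meta-analysis, the efficiency of inverse variance weighting has been studied for a prescribed parameter [6, 7]. Equal weights lead to the harmonic mean of Wishart matrices, whose limiting spectrum was found by Lodhia [8]. We know of no earlier sharp result that optimizes over both the test points and the weights.

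We answer the question for the ensemble of [3] and for its distillation into a single linear model, in the sense of [9]. With two clusters, merging never wins everywhere. With $K$ clusters, the largest loss of efficiency that a design can force at every test point is $1-2/K$. After distillation, the largest loss that it can force on every test set of rank at most $m$ tends to $(1-2/K)^2$ as $m\to\infty$. The two Gaussian regimes of [3], fixed dimensional and high dimensional, supply the respective extremal designs.

The second result parallels the Alon–Boppana and Friedman theorems for regular graphs [10, 11] and their versions for unitary matrices [12, 13]. All of these feature Kesten's constant [14]. Our lower bound comes from convex duality and repeated use of the argument behind Hoffman's chromatic number bound [15]. The matching upper bound uses strong convergence of random matrices [16] and a sum of squares on Fock space, in the manner of Lehner [17].

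Following [3], we call a fit to one cluster a Single Cluster Learner (SCL), and use the terms *Ensemble* and *Merged*. We call the refitted ensemble *Distilled*. Section 2 states the results, and all proofs are in the Appendix.

## 2 Main results

Section 2.1 defines the predictors and their efficiencies. Section 2.2 gives guarantees for every design, and Section 2.3 treats Gaussian designs.

### 2.1 Mathematical Formalization

For $t=1,\dots,K$, with $K\ge2$, we observe $\mathbf Y_t=\mathbb X_t\beta+\varepsilon_t$, where $\mathbb X_t\in\mathbb R^{n_t\times p}$ has full column rank. The errors are centered and uncorrelated, with a common variance that we set to one. Put $n=\sum_tn_t$, $A_t=\mathbb X_t^T\mathbb X_t$ and $A=\sum_tA_t$. The SCL coefficients are $\hat\beta_t=A_t^{-1}\mathbb X_t^T\mathbf Y_t$.

A test set is a finite list of nonzero vectors $x_1,\dots,x_J\in\mathbb R^p$. Its *rank* is the dimension of its span. Each $x_j$ carries weights $w_{jt}\ge0$ with $\sum_tw_{jt}=1$. Test sets and weights may depend on the training covariates, but not on the outcomes. The three predictors are as follows.

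1. **Merged.** Predict $x_j^TA^{-1}\sum_t\mathbb X_t^T\mathbf Y_t$.
2. **Ensemble.** Predict $\sum_tw_{jt}\,x_j^T\hat\beta_t$.
3. **Distilled.** Regress the Ensemble predictions on $x_1,\dots,x_J$ by least squares, and report the fitted values.

Let $\mathcal R_M,\mathcal R_E,\mathcal R_D$ be their mean squared errors for $x_j^T\beta$, summed over $j$ and conditional on all covariates. At a single point, inverse variance weights are optimal [3, Lemma 1] and give the efficiency

$$\kappa(x)=x^TA^{-1}x\;\sum_{t=1}^K\frac1{x^TA_t^{-1}x}.$$

We define

$$\kappa_m=\sup\{\mathcal R_M/\mathcal R_D:\ \text{weighted test sets of rank at most }m\}.$$

Write $Z_t=\sum_jw_{jt}x_jx_j^T$ and $Z=\sum_tZ_t$, and let $Z^+$ be the pseudoinverse.

**Lemma 1.**

(i) *We have $\mathcal R_M\le\mathcal R_D\le\mathcal R_E$, and*
$$\mathcal R_M=\operatorname{tr}(ZA^{-1}),\qquad \mathcal R_D=\sum_t\operatorname{tr}(Z^+Z_tA_t^{-1}Z_t).$$
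*Every nonzero tuple of positive semidefinite matrices $(Z_t)$ arises from a weighted test set.*

(ii) *We have $\kappa_1=\max_{x\neq0}\kappa(x)$, which is also the supremum of $\mathcal R_M/\mathcal R_E$ over weighted test sets of any rank. Moreover $\kappa_p=1$.*

Thus $\kappa_1$ is the efficiency of the Ensemble under its most favorable covariate shift. For the Distilled predictor, the question is what can be guaranteed when the rank is small compared with $p$.

### 2.2 Arbitrary Designs

**Theorem 1.** *Every design satisfies $\kappa_1\ge2/K$. For every even $p$, the infimum of $\kappa_1$ over designs equals $2/K$. If $K=2$, then $\kappa(x)=1$ at $p$ linearly independent points.*

The infimum is approached in the fixed dimensional model of [3]. It suffices to take large, equally sized clusters $N(\mu_t,I_2)$ whose means lie far from the origin on $K$ equally spaced lines. The last assertion also shows that the fixed dimensional limit in [3, Theorem 2] must be read as a function of the test point, equal to one at some points.

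Our main result shows that distillation raises the guarantee by a factor approaching $2-2/K$, at a rank that does not depend on $p$.

**Theorem 2.** *For every design, every integer $L\ge1$ and every $m\ge K^L$,*
$$\kappa_m\ \ge\ 16^{-1/L}\,\frac{4(K-1)}{K^2}.$$

There is no assumption on the dimension, the cluster sizes or the condition numbers. The proof also locates the test set. Starting from any line $V_0$, put $V_{j+1}=\sum_tA_tA^{-1}V_j$. The test set can be taken inside $V_L$, where it is found by a convex program.

### 2.3 High Dimensional Gaussian Designs

For $0<\gamma<1/K$, define

$$\kappa_\pm=\Big(\sqrt{(1-\gamma)(1-(K-1)\gamma)}\ \pm\ \gamma\sqrt{K-1}\Big)^2.$$

**Theorem 3.** *Fix $K$. Suppose that all training covariates are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, that $p/n\to\gamma>0$, and that $n_t/n\to\pi_t>\gamma$ for each $t$. Then, for every sequence $1\le m=o(p)$,*
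$$\min_{x\neq0}\kappa(x)\to\kappa_-\qquad\text{and}\qquad\kappa_m\to\kappa_+\qquad\text{in probability.}$$

The range of $\kappa$ therefore converges to $[\kappa_-,\kappa_+]$, whatever the cluster proportions. For $K=2$, the range is $[(1-2\gamma)^2,1]$. For $K=3$ and $\gamma=1/4$, it is about $[0.067,0.933]$, while a random test point has efficiency $1/3$. The lower endpoint is a guarantee for the inverse variance weighted Ensemble under every covariate shift, including one that depends on the design.

As $\gamma\uparrow1/K$, the efficiency at a random test point tends to zero, while $\kappa_+\to4(K-1)/K^2$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *With the infimum taken over all designs with $K$ clusters in all dimensions,*
$$\lim_{m\to\infty}\ \inf\ \kappa_m=\frac{4(K-1)}{K^2}.$$

## 3 Discussion

Merging can be uniformly better than ensembling only when there are at least three clusters. Its uniform advantage in risk is at most $K/2$. Against the distilled ensemble on test sets of large bounded rank, the sharp factor tends to $K^2/(4(K-1))$. For three clusters, these factors are $3/2$ and $9/8$.

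Several questions remain open. We have not determined $\inf\kappa_m$ for finite $m\ge2$, or $\inf\kappa_1$ in a given odd dimension, and we do not claim that the rate in Theorem 2 is optimal. Theorem 3 assumes centered clusters, because mean shifts can create outlying eigenvalues that change the extreme test points. It would also be interesting to describe the passage from $\kappa_+$ to $1$ when $m$ is proportional to $p$.

## References

[1] P. Patil and G. Parmigiani. Training replicable predictors in multiple studies. *PNAS*, 2018.

[2] Z. Guan, G. Parmigiani and P. Patil. Merging versus ensembling in multi-study prediction: theoretical insight from random effects. arXiv:1905.07382.

[3] M. Ramchandran and R. Mukherjee. On ensembling vs merging: least squares and random forests under covariate shift. arXiv:2106.02589.

[4] E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 2021.

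[5] M. Ramchandran and R. Mukherjee. Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641.

[6] D. Y. Lin and D. Zeng. On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika*, 2010.

[7] D. Jackson, I. White, M. Price, J. Copas and R. Riley. Borrowing of strength and study weights in multivariate and network meta-analysis. *Stat. Methods Med. Res.*, 2017.

[8] A. Lodhia. Harmonic means of Wishart random matrices. *Random Matrices Theory Appl.*, 2021.

[9] C. Bucilă, R. Caruana and A. Niculescu-Mizil. Model compression. *KDD*, 2006.

[10] A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 1991.

[11] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.

[12] G. Pisier. Quadratic forms in unitary operators. *Linear Algebra Appl.*, 1997.

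[13] M. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A*, 2007.

[14] H. Kesten. Symmetric random walks on groups. *Trans. AMS*, 1959.

[15] A. Hoffman. On eigenvalues and colorings of graphs. In *Graph Theory and its Applications*, 1970.

[16] C.-F. Chen, J. Garza-Vargas and R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

[17] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

[18] M. Anshelevich. Free Meixner states. *Comm. Math. Phys.*, 2007.

[19] Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[20] G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

[21] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

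[22] B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ENS*, 2014.

## A Appendix

Applying one invertible linear map to all training and test covariates changes no prediction. Unless stated otherwise, we therefore normalize so that $\sum_tA_t=I$.

### A.1 Proof of Lemma 1

(i) The $\hat\beta_t$ are unbiased and uncorrelated, with covariances $A_t^{-1}$. The Distilled coefficient satisfies
$$Z(\hat\beta_D-\beta)=\sum_tZ_t(\hat\beta_t-\beta).$$
Together with $Z=ZZ^+Z$, this gives the formula for $\mathcal R_D$. The formula for $\mathcal R_M$ is immediate, and Gauss–Markov gives $\mathcal R_M\le\mathcal R_D$. Distillation projects the prediction vector orthogonally onto a subspace containing $(x_j^T\beta)_j$, so $\mathcal R_D\le\mathcal R_E$. To realize a tuple $(Z_t)$, write each $Z_t$ as a sum of matrices $xx^T$ and give those points weight one on cluster $t$.

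(ii) In rank one we have $Z_t=w_txx^T$ for some $x$ and some convex weights, so $\mathcal R_D=\sum_tw_t^2x^TA_t^{-1}x$. Optimizing gives $\kappa_1=\max_x\kappa(x)$. Summing the pointwise inequality gives $\mathcal R_M\le\kappa_1\mathcal R_E$ on every test set. Finally, $Z_t=A_t$ reproduces the Merged fit. ∎

### A.2 Proof of Theorem 1

Relabel so that $A_1,A_2$ have the two largest traces. Then $\operatorname{tr}(A_1+A_2)\ge2p/K$. Simultaneous diagonalization by congruence gives a basis of unit vectors $x_1,\dots,x_p$, not necessarily orthogonal, such that
$$A_1=\sum_jc_jx_jx_j^T,\qquad A_2=\sum_jd_jx_jx_j^T.$$
It follows that $x_j^TA_1^{-1}x_j=1/c_j$ and $x_j^TA_2^{-1}x_j=1/d_j$. Hence
$$\sum_j\kappa(x_j)\ge\sum_j(c_j+d_j)=\operatorname{tr}(A_1+A_2)\ge2p/K.$$
This proves the lower bound. Since $\kappa\le1$, it also proves the assertion for $K=2$.

For sharpness, let $p=2$ and $u_t=(\cos(\pi t/K),\sin(\pi t/K))^T$. Take the unnormalized matrices $A_t=\epsilon I+u_tu_t^T$, which are proportional to the second moments of $N(u_t/\sqrt\epsilon,I)$. Then $A=K(\epsilon+\frac12)I$.

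If a unit vector $x$ makes an angle $\varphi$ with the line through $u_t$, then
$$1/(x^TA_t^{-1}x)\le\min\{1+\epsilon,\ \epsilon/\sin^2\varphi\}.$$
All but at most one of these angles are at least $\pi/(2K)$, and $\sin(\pi/(2K))\ge1/K$. Thus $\kappa_1\le\frac2K(1+K^3\epsilon)$.

For even $p$, take a direct sum of $p/2$ copies. By convexity of $s\mapsto1/s$, the efficiency at any point is at most a convex combination of the efficiencies of its components. ∎

### A.3 Proof of Theorem 2

By Theorem 1 we may assume $K\ge3$. Fix a unit vector $x_0$, and put $V_0=\mathbb Rx_0$ and $V_{j+1}=\sum_tA_tV_j$. These spaces increase because $\sum_tA_t=I$, and $\dim V_j\le K^j$. Let $V=V_L$.

Let $\mathcal Z$ be the compact convex set of positive semidefinite tuples $(Z_t)$ on $V$ with $\operatorname{tr}Z=1$. Put $v_*=\inf_{\mathcal Z}\mathcal R_D$, so that $\kappa_m\ge1/v_*$. We may assume $v_*>1$. It suffices to prove the claimed lower bound for $1/v$ for every $1<v<v_*$.

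**Step 1: duality.** Let $S_t$ be the operator on $V$ whose inverse is the compression of $A_t^{-1}$ to $V$. The range of $Z_t$ lies in that of $Z$, so completing the square gives
$$\operatorname{tr}(Z^+Z_tA_t^{-1}Z_t)=\sup_{R_t:V\to V}\big\{2\operatorname{tr}(Z_tR_t)-\operatorname{tr}(ZR_t^TS_tR_t)\big\}.$$
With $N=\sum_tR_t^TS_tR_t$, we obtain
$$\mathcal R_D=\sup_{(R_t)}\sum_t\operatorname{tr}\big(Z_t(R_t+R_t^T-N)\big).$$
The sum is linear in $(Z_t)$ and concave in $(R_t)$, and $\mathcal Z$ is compact. By the minimax theorem, we can choose $(R_t)$ such that
$$R_t+R_t^T\succeq N+vI\qquad\text{for every }t.\tag{1}$$

**Step 2: a quadratic form.** Give $V^K$ the inner product $\langle\mathbf y,\mathbf y'\rangle=\sum_ty_t^TA_t^{-1}y_t'$, and write $\bar y=\sum_ty_t$. By Cauchy–Schwarz, for $x\in V$,
$$\Big|\sum_ty_t^TR_tx\Big|\le\|\mathbf y\|\sqrt{x^TNx}.\tag{2}$$
Define
$$Q(\mathbf y)=\bar y^T(N+vI)\bar y-2\sum_ty_t^TR_t\bar y.$$
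By (2),
$$Q(\mathbf y)\ge v\|\bar y\|^2-\|\mathbf y\|^2.\tag{3}$$
Let $\mu_j^+$ and $-\mu_j^-$ be the largest and smallest eigenvalues of $Q$ restricted to $V_j^K$.

For a unit vector $x\in V_j$ with $j<L$, put $\mathbf a(x)=(A_tx)_t\in V_{j+1}^K$. This is a unit vector whose components sum to $x$, and $\langle\mathbf a(x),\mathbf y\rangle=x^T\bar y$. Applying (3) to $\mathbf a(x_0)$, and then to arbitrary vectors, gives
$$\mu_j^+\ge v-1>0,\qquad\mu_j^-\le1\qquad(1\le j\le L).\tag{4}$$

**Step 3: Hoffman's argument.** By (1), $Q(\mathbf y)\le0$ whenever only one component of $\mathbf y$ is nonzero. Choose one unit vector in each of the $K$ summands of $V_j^K$, so that their span contains a top eigenvector. On this span, $Q$ has nonpositive trace and largest eigenvalue $\mu_j^+$, and its other eigenvalues are at least $-\mu_j^-$. Hence
$$\mu_j^+\le(K-1)\mu_j^-.\tag{5}$$

**Step 4: growth.** Put $\delta=\sqrt{1-1/v}$ and $\theta=(1+\delta)/(1-\delta)$. We claim that
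$$\mu_{j+1}^+\ge\theta\mu_j^-\qquad(1\le j<L).\tag{6}$$

By (4) and (5), there is a unit vector $\mathbf y\in V_j^K$ with $Q(\mathbf y)=-\mu_j^-<0$. In particular $\bar y\ne0$. Let $x=\bar y/\|\bar y\|$ and $\mathbf a=\mathbf a(x)$. Since $Q(\mathbf a)>0$, the vector $\mathbf y-\|\bar y\|\mathbf a$ is nonzero. Let $\mathbf b\in V_{j+1}^K$ be its normalization. Then $\bar b=0$, so $\mathbf b\perp\mathbf a$. Set
$$h=\tfrac12(x^TNx+v),\qquad r_1=\sum_ta_t^TR_tx,\qquad r_2=\sum_tb_t^TR_tx,\qquad d=h-r_1.$$
In the basis $\mathbf a,\mathbf b$, the form $Q$ has matrix
$$\begin{pmatrix}2d&-r_2\\-r_2&0\end{pmatrix},$$
with eigenvalues $d\pm e$, where $e=\sqrt{d^2+r_2^2}$.

By (2) and the arithmetic-geometric mean inequality,
$$r_1^2+r_2^2\le x^TNx\le h^2/v=(1-\delta^2)h^2.$$
Therefore $d>0$ and $e^2\le2hd-\delta^2h^2\le d^2/\delta^2$, that is, $d\ge\delta e$. Since $\mathbf y$ lies in the span of $\mathbf a,\mathbf b$,
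$$\mu_j^-\le e-d\le(1-\delta)e,\qquad\mu_{j+1}^+\ge e+d\ge(1+\delta)e.$$
This proves (6).

**Step 5: conclusion.** We have $1/v=4\theta/(1+\theta)^2$, which decreases for $\theta\ge1$. If $\theta\le K-1$, we are done. Otherwise $\theta>2$, and so $v-1=(\theta-1)^2/(4\theta)\ge\theta/16$. Combining (4), (5) and (6),
$$K-1\ge\mu_L^+\ge\Big(\frac\theta{K-1}\Big)^{L-1}\frac\theta{16}.$$
Thus $\theta\le16^{1/L}(K-1)$, and
$$\frac1v=\frac4\theta\Big(\frac\theta{1+\theta}\Big)^2\ge\frac4\theta\Big(\frac{K-1}K\Big)^2\ge16^{-1/L}\frac{4(K-1)}{K^2}.\qquad∎$$

### A.4 Lemma 2

We now adopt the assumptions of Theorem 3, with $\Sigma=I$ by invariance. The limit of the normalized tuple $(A_t)$ is a free multinomial family (compare [18]), which we realize explicitly.

Let $\mathcal G=\{h\in\mathbb R^K:\sum_t\sqrt{\pi_t}\,h(t)=0\}$, and let $\bar e_t$ be the projection of the $t$-th coordinate vector onto $\mathcal G$. On the Fock space
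$$\mathcal F=\mathbb R\Omega\oplus\bigoplus_{k\ge1}\mathcal G^{\otimes k},$$
let $\ell_t\xi=\bar e_t\otimes\xi$, with $\ell_t\Omega=\bar e_t$. Let $\Pi$ be the projection onto $\Omega$. Then
$$\ell_s^*\ell_t=\delta_{st}-\sqrt{\pi_s\pi_t},\qquad\sum_t\sqrt{\pi_t}\,\ell_t=0,\qquad\sum_t\ell_t\ell_t^*=1-\Pi.\tag{7}$$
Define
$$B_t=\sqrt{(1-\gamma)\pi_t}+\sqrt\gamma\,\ell_t,\qquad D=(1-\gamma\Pi)^{-1/2},\qquad\mathsf A_t=DB_tB_t^*D.$$
Each $B_t$ is invertible because $\pi_t>\gamma$, and (7) gives $\sum_t\mathsf A_t=1$. Let $\mathcal W_r$ be the set of $K$-tuples of positive semidefinite $r\times r$ matrices summing to $I$.

**Lemma 2.** *Fix $\epsilon>0$.*

(i) *For every unit $x\in\mathcal F$, with probability tending to one there is a unit $x'\in\mathbb R^p$ such that $|x'^TA_t^{-1}x'-\langle x,\mathsf A_t^{-1}x\rangle|\le\epsilon$ for all $t$.*

(ii) *For $W\in\mathcal W_r$, consider the event that the spectrum of $\sum_tA_t^{-1}\otimes W_t^2$ lies within $\epsilon$ of the convex hull of the spectrum of $\sum_t\mathsf A_t^{-1}\otimes W_t^2$. Its probability tends to one, uniformly over $r\le p$ and deterministic $W$.*

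*Proof.* We use three known results.

- For Wishart and Gaussian orthogonal ensemble (GOE) matrices, the spectral distributions converge to the Marchenko–Pastur and semicircle laws, and the extreme eigenvalues converge to the endpoints [19].
- Independent normalized $p\times p$ GOE matrices $G=(G_t)$ converge in joint moments to a free semicircular family $s=(s_t)$, which lives in a $C^*$-algebra with a faithful trace. A uniformly random projection is asymptotically free from deterministic coordinate projections [20, 21].
- For fixed $d$ and $\epsilon$, we have $\mathbb P(\|q(G)\|>(1+\epsilon)\|q(s)\|)\to0$, uniformly over noncommutative polynomials $q$ of degree at most $d$ with matrix coefficients of size at most $p$ [16, Theorem 1.1].

As in [22], couple $\mathbb X_t^T\mathbb X_t/n$ with $G_t$ so that they share eigenvectors, with eigenvalues in the same order. Let $\phi_t$ be the continuous increasing map between their limiting laws, extended by positive constants outside $[-2,2]$. Then $\|\mathbb X_t^T\mathbb X_t/n-\phi_t(G_t)\|\to0$ in probability.

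Let $(\hat A_t)$ be the tuple $(\phi_t(s_t))$, normalized on both sides by the inverse square root of its sum. By polynomial approximation, the joint moments of $(A_t)$ converge to those of $(\hat A_t)$. There are also fixed self-adjoint polynomials $q_t$ for which $\|A_t^{-1}-q_t(G)\|$ and $\|\hat A_t^{-1}-q_t(s)\|$ are as small as we wish, with probability tending to one. Apply the third result to $C\pm\sum_tq_t\otimes W_t^2$ for a large constant $C$. This gives (ii) with $\hat A_t$ in place of $\mathsf A_t$.

We next identify the limit. In finite dimensions, $\operatorname{tr}(A_{t_1}\cdots A_{t_k})=\operatorname{tr}(PE_{t_1}\cdots PE_{t_k})$, where $P$ is the hat matrix and $E_t$ is the coordinate projection of cluster $t$. The matrix $P$ is a uniformly random projection of rank $p$. We keep the letters $P,E_t$ for the free limits, which have traces $\gamma,\pi_t$. Put
$$f=\frac{P-\gamma}{\sqrt{\gamma(1-\gamma)}},\qquad E(h)=\sum_t\frac{h(t)E_t}{\sqrt{\pi_t}}\quad(h\in\mathcal G).$$
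By freeness, the map
$$\Omega\mapsto P/\sqrt\gamma,\qquad h_1\otimes\dots\otimes h_k\mapsto\gamma^{-1}PE(h_1)fE(h_2)\cdots fE(h_k)P$$
is an isometry from $\mathcal F$ into the $L^2$ space of the trace. We have
$$E_t=\pi_t+\sqrt{\pi_t}E(\bar e_t),\qquad E_tE(h)=\frac{h(t)}{\sqrt{\pi_t}}E_t,\qquad Pf=\sqrt{\frac{1-\gamma}\gamma}\,P.$$
Multiply on the left by $PE_tP$ and expand the inner $P$ as $\gamma+\sqrt{\gamma(1-\gamma)}f$. In degrees at least two, this multiplication acts as
$$(1-\gamma)\pi_t+\sqrt{\gamma(1-\gamma)\pi_t}\,(\ell_t+\ell_t^*)+\gamma\ell_t\ell_t^*=B_tB_t^*.$$
In degree one, the coefficient of $\ell_t^*$ becomes $\sqrt{\gamma\pi_t}$. The vector $\Omega$ is sent to $\pi_t\Omega+\sqrt{\gamma\pi_t}\,\bar e_t$. The resulting operator is exactly $\mathsf A_t$.

Hence $(\mathsf A_t)$ has the same moments at $\Omega$ as $(\hat A_t)$ has under its trace. The vector $\Omega$ is cyclic, by induction on the degree. Since the trace is faithful, $\hat A_t\mapsto\mathsf A_t$ extends to an isomorphism of $C^*$-algebras. This proves (ii).

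For (i), approximate $x$ by $q(\mathsf A_1,\dots,\mathsf A_K)\Omega$ for a polynomial $q$. Take $x'$ proportional to $q(A_1,\dots,A_K)\zeta$, where $\zeta$ is an independent standard Gaussian vector. The required quadratic forms concentrate around normalized traces, which converge. ∎

### A.5 Lemma 3

Put $a=\sqrt{(1-\gamma)(1-(K-1)\gamma)}$, $b=\gamma\sqrt{K-1}$ and $g=1-K\gamma$. Then
$$\kappa_\pm=(a\pm b)^2,\qquad g=a^2-b^2,\qquad\frac{a^2}{1-\gamma}+\frac{b^2}\gamma=1.\tag{8}$$
The weights $w_t=(\pi_t-\gamma)/g$ sum to one. For unit $x\in\mathcal F$, let $\mathsf k(x)=\sum_t1/\langle x,\mathsf A_t^{-1}x\rangle$.

**Lemma 3.**

(i) *If $K\ge3$, then $\sum_t\mathsf A_t^{-1}\otimes W_t^2\succeq1/\kappa_+$ for every $r$ and every $W\in\mathcal W_r$.*

(ii) $\sum_tw_t^2\mathsf A_t^{-1}\preceq1/\kappa_-$.

(iii) $\sup\mathsf k\ge\kappa_+$ *and* $\inf\mathsf k\le\kappa_-$.

*Proof.* (i) Define
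$$\rho_0=\frac{\kappa_++g}{2(1-\gamma)},\qquad\rho_1=\frac{\kappa_+-g}{2\gamma},\qquad\chi=\rho_0+\rho_1-1.$$
From (8) we obtain
$$\chi=\frac{ab}{\gamma(1-\gamma)},\qquad\rho_1^2=(K-1)\kappa_+,$$
$$(1-\gamma)\rho_0^2+\gamma\rho_1^2=\kappa_+,\qquad\kappa_+-(\rho_0-\rho_1)g=\chi\kappa_+.\tag{9}$$

Fix $t$ and a unit vector $x$. Let $u=B_t^{-1}x$ and $\lambda=1/\|u\|^2$. Then $x=y_0+y_1$, where $y_0=\sqrt{(1-\gamma)\pi_t}\,u$ and $y_1=\sqrt\gamma\,\ell_tu$. By (7), $\|y_0\|^2-\|y_1\|^2=(\pi_t-\gamma)/\lambda$. It follows that
$$2\lambda\langle x,y_0\rangle=\lambda+(\pi_t-\gamma),\qquad2\lambda\langle x,y_1\rangle=\lambda-(\pi_t-\gamma).$$
Put $F_t=\rho_0\sqrt{(1-\gamma)\pi_t}+\rho_1\sqrt\gamma\,\ell_t^*$. Expanding $\|F_tx-\lambda u\|^2\ge0$ gives
$$\lambda\le\langle x,C_tx\rangle,\qquad C_t=\chi^{-1}\big(F_t^*F_t-(\rho_0-\rho_1)(\pi_t-\gamma)\big).$$
For real $w$, we have $w^2/\lambda\ge2w/\kappa_+-\lambda/\kappa_+^2$. Since $x$ was arbitrary,
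$$w^2(B_tB_t^*)^{-1}\succeq2w/\kappa_+-C_t/\kappa_+^2.$$
Apply this to each eigenvalue of $W_t$, and sum over $t$. By (7) and (9), $\sum_tC_t=\kappa_+\big(1-(K-1)\gamma\Pi/\chi\big)$. Therefore
$$\sum_t(B_tB_t^*)^{-1}\otimes W_t^2\succeq\frac1{\kappa_+}\Big(1+\frac{(K-1)\gamma}\chi\Pi\Big)\otimes I.$$
The operator in parentheses dominates $D^2=1+\frac\gamma{1-\gamma}\Pi$ provided $\chi\le(K-1)(1-\gamma)$. This condition is equivalent to $(K-1)\big((1-\gamma)^3+\gamma\big)\ge1$. It holds for $K\ge3$, because $(1-\gamma)^3+\gamma\ge1-2\gamma+2\gamma^2\ge\frac12$. Multiplying by $D^{-1}$ on both sides proves (i).

(ii) Put $L_t=\sqrt{\gamma/((1-\gamma)\pi_t)}\,\ell_t$ and $\Gamma_t=(1+L_t)^{-1}-1=-L_t(1+\Gamma_t)$. By (7),
$$\Gamma_s^*\Gamma_t=\frac\gamma{1-\gamma}\Big(\frac{\delta_{st}}{\pi_t}-1\Big)(1+\Gamma_s^*)(1+\Gamma_t).$$
Solving for $\Gamma_s^*\Gamma_t$ gives
$$\Gamma_s^*\Gamma_t=\Big(-\gamma+\delta_{st}\frac{\gamma(1-\gamma)}{\pi_t-\gamma}\Big)(1+\Gamma_s^*+\Gamma_t),\qquad(B_tB_t^*)^{-1}=\frac{1+\Gamma_t+\Gamma_t^*}{\pi_t-\gamma}.\tag{10}$$
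Let $\Gamma=\sum_tw_t\Gamma_t$ and $H=1+\Gamma+\Gamma^*$. Summing (10) with the weights yields
$$\sum_tw_t^2(B_tB_t^*)^{-1}=\frac Hg,\qquad\Gamma^*\Gamma=\frac{b^2}gH,\qquad(1+\Gamma)^*(1+\Gamma)=\frac{a^2}gH.$$
Since $H\succeq0$, the symmetric part of $1+\Gamma$ is at least $\frac12$, so $1+\Gamma$ is invertible. Hence $U=-\frac ab\Gamma(1+\Gamma)^{-1}$ is an isometry, and $1+\Gamma=a(a+bU)^{-1}$. We conclude that
$$\Big\langle x,\sum_tw_t^2\mathsf A_t^{-1}x\Big\rangle=\|(a+bU)^{-1}D^{-1}x\|^2.\tag{11}$$
As $\|D^{-1}\|\le1$, this is at most $\|x\|^2/(a-b)^2$, which proves (ii).

(iii) The isometry $U$ strictly raises the lowest degree, so the vectors $U^k\Omega$ are orthonormal. The unit vectors $x_j^\pm=j^{-1/2}\sum_{k=1}^j(\pm U)^k\Omega$ are orthogonal to $\Omega$ and satisfy $\|Ux_j^\pm\mp x_j^\pm\|\to0$. Along $x_j^+$, the expression (11) tends to $1/\kappa_+$. Optimality of inverse variance weights gives $\sup\mathsf k\ge\kappa_+$.

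Along $x_j^-$, we have $\|\Gamma x_j^--zx_j^-\|\to0$, where $z=b/(a-b)$. Pass to a subsequence on which $\langle x_j^-,\Gamma_sx_j^-\rangle\to z_s$ for every $s$. Multiplying the first identity in (10) by $w_t$ and summing over $t$ gives
$$zz_s=-\gamma(1+z_s+z)+\frac{\gamma(1-\gamma)}g(1+2z_s).$$
This linear equation is the same for every $s$. After collecting terms, the coefficient of $z_s$ is $\frac\gamma g\big(a\sqrt{K-1}-(1-\gamma)\big)$. It is nonzero for $K\ge3$, since
$$(K-1)a^2-(1-\gamma)^2=(1-\gamma)(K-2)g.$$
Thus the $z_s$ coincide, and they equal $z$ because $\sum_sw_sz_s=z$. By (10), $\mathsf k(x_j^-)\to g/(1+2z)=\kappa_-$.

For $K=2$, we have $B_1=\alpha_1+c_1S$ and $B_2=\alpha_2-c_2S$. Here $S$ is the unilateral shift, $\alpha_t=\sqrt{(1-\gamma)\pi_t}$ and $c_t=\sqrt{\gamma(1-\pi_t)}$. Approximate eigenvectors of $S$ for $\pm1$, supported in high degrees, show that $\lambda_\pm=(\alpha_1\pm c_1)^2$ lie in the spectrum of $\mathsf A_1$. Moreover $1-\lambda_\pm=(\alpha_2\mp c_2)^2$.

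Since $w_t\ge gw_t=\alpha_t^2-c_t^2\ge(\alpha_t-c_t)^2$ for both $t$, we have $w_1\in[\lambda_-,\lambda_+]$. Choose unit vectors whose spectral measures for $\mathsf A_1$ tend to the law on $\{\lambda_-,\lambda_+\}$ with mean $\lambda_-+\lambda_+-w_1$. For these vectors, $\langle x,\mathsf A_t^{-1}x\rangle\to1/(g^2w_t)$. Hence $\mathsf k(x)\to g^2=\kappa_-$. ∎

### A.6 Proof of Theorem 3

For unit $x$, we have $\kappa(x)\ge1/\lambda_{\max}(\sum_tw_t^2A_t^{-1})$. Lemmas 2(ii) and 3(ii) therefore give $\min\kappa\ge\kappa_--o_{\mathbb P}(1)$. Lemmas 2(i) and 3(iii) give $\min\kappa\le\kappa_-+o_{\mathbb P}(1)$ and $\kappa_m\ge\kappa_1\ge\kappa_+-o_{\mathbb P}(1)$. It remains to bound $\kappa_m$ from above. We may assume $K\ge3$, since $\kappa_+=1$ for $K=2$.

Let $\mathcal E$ be the event that the singular values of every $\mathbb X_t/\sqrt p$ lie in a fixed compact subinterval of $(0,\infty)$, chosen so that $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, we have $\|A_t^{-1}\|\le C$. Also on $\mathcal E$, the matrix $A_t^{-1}$ is a $C/\sqrt p$-Lipschitz function of the design in Frobenius norm, being a product of inverses and square roots of uniformly positive, bounded matrices.

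A weighted test set of rank $r$ can be written as $Z_t=MW_tM^T$, with $M\in\mathbb R^{p\times r}$ of full column rank and $W\in\mathcal W_r$. After scaling so that $\|M\|_F=1$, Lemma 1 gives
$$\mathcal R_D/\mathcal R_M=\mathcal Q(M,W):=\sum_t\operatorname{tr}(M^TA_t^{-1}MW_t^2).$$
Fix $\epsilon>0$, put $\Lambda=KC/\epsilon$, and define
$$\Psi_W=\min\big\{\mathcal Q(M,W):\ \|M\|_F=1,\ \|M\|_{\rm op}\le e^\Lambda/\sqrt r\big\}.$$

**Step 1: reduction to well conditioned $M$.** Suppose that $\mathcal E$ holds and that $\mathcal Q(M,W)<1/\kappa_+-4\epsilon$ for some test set of rank at most $m$. Rotate $\mathbb R^r$ so that the columns of $M$ are $\sigma_iu_i$, with $\sigma_i>0$ and $u_i$ orthonormal. Then
$$\mathcal Q(M,W)=\sum_{i,j}\sigma_i\sigma_jc_{ij},\qquad c_{ij}=\sum_t(u_i^TA_t^{-1}u_j)(W_t^2)_{ij}.$$
Cauchy–Schwarz gives $\sum_j|c_{ij}|\le KC$.

Group the indices according to the cell containing $\log\sigma_i$ in a uniformly shifted grid of spacing $\Lambda$. Two indices are separated with probability at most $|\log(\sigma_i/\sigma_j)|/\Lambda$, and
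$$\sigma_i\sigma_j|\log(\sigma_i/\sigma_j)|\le(\sigma_i^2+\sigma_j^2)/2.$$
For some shift, the terms joining different groups therefore have total absolute value at most $KC/\Lambda=\epsilon$. Consequently, some nonempty group $\mathcal I$ satisfies
$$\sum_{i,j\in\mathcal I}\sigma_i\sigma_jc_{ij}\le(1/\kappa_+-3\epsilon)\sum_{i\in\mathcal I}\sigma_i^2.$$
Keep these columns and renormalize. Let $W_t'$ be the corresponding principal submatrix of $W_t$. Then $W'\in\mathcal W_{|\mathcal I|}$ and $(W_t')^2\preceq(W_t^2)_{\mathcal I\mathcal I}$. The retained singular values differ by a factor of at most $e^\Lambda$. Hence $\Psi_{W'}\le1/\kappa_+-3\epsilon$.

**Step 2: a union bound.** Fix $W\in\mathcal W_r$. In the definition of $\Psi_W$ we have $\|MW_t^2M^T\|_F\le e^\Lambda/\sqrt r$. Thus $\Psi_W$ is a $C'/\sqrt{rp}$-Lipschitz function of the design on $\mathcal E$. Extend it from $\mathcal E$ to all designs with the same Lipschitz constant.

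By Lemmas 2(ii) and 3(i), the median of this extension is at least $1/\kappa_+-\epsilon$ for all large $p$, uniformly in $r\le p$ and $W$. Gaussian concentration gives
$$\mathbb P\big(\mathcal E,\ \Psi_W\le1/\kappa_+-2\epsilon\big)\le e^{-crp}.$$
On $\mathcal E$, the map $W\mapsto\Psi_W$ is $2KC$-Lipschitz for the norm $\max_t\|W_t\|_{\rm op}$. In this norm, $\mathcal W_r$ has an $\epsilon/(2KC)$-net of size at most $e^{C''r^2}$. The constants $c,C''$ do not depend on $r$ or $p$. By Step 1,
$$\mathbb P\big(1/\kappa_m<1/\kappa_+-4\epsilon\big)\le\mathbb P(\mathcal E^c)+\sum_{r=1}^me^{C''r^2-crp}.$$
The right side tends to zero because $m=o(p)$. ∎
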